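\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Penalized optimal transport with a third marginal constraint can converge arbitrarily slowly}
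\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eckstein and Kupper solve a large class of transport and hedging problems by penalizing the dual constraint. For classical optimal transport with a Lipschitz payoff, the resulting error is known to decay algebraically in the penalty factor $\gamma$. We show that no rate holds in their general class.

We prescribe the laws of $X$, $Y$ and $X+Y+u(X,Y)$ on the torus, where $u$ is smooth with small gradient, and assume that some admissible coupling has a density bounded above and below. If the reference measure dominates a multiple of Lebesgue measure, the penalized values converge. For Lipschitz payoffs they do so at the classical rates whenever the three marginal densities are continuous. One point of discontinuity can destroy every rate. Given any penalty function, reference measure and rate, we construct an arbitrarily small $u$ and marginal densities, smooth except at one point, for which the error for a fixed smooth payoff decays more slowly than that rate. For $u=0$, $L^p$ penalties and bounded reference densities, the error can exceed $\exp(-C\sqrt{\log\gamma})$. The same bound holds for the ordinary sum on a square.
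\end{abstract}

\section{Introduction}

This paper concerns the accuracy of the method of Eckstein and Kupper \cite{EK} for problems of the form
\[
\phi(f)=\sup_{\mu\in\Q}\int f\,d\mu=\inf_{\substack{h\in\HH:\\ h\ge f}}\int h\,d\mu_0 .
\]
The hedges $h\in\HH$ are built from arbitrary continuous functions of finitely many given maps $\pi_j$, and $\Q$ consists of the probability measures that agree with $\mu_0$ on $\HH$. One chooses a reference measure $\theta$, a penalty function $\beta$ and a factor $\gamma>0$, and passes to
\begin{equation}\label{eq:pen}
\phi_{\theta,\gamma}(f)=\inf_{h\in\HH}\Big\{\int h\,d\mu_0+\frac1\gamma\int\beta\big(\gamma(f-h)\big)\,d\theta\Big\}.
\end{equation}
This problem is then solved with neural networks. By \cite[Theorem 2.2]{EK}, one has $\phi_{\theta,\gamma}(f)\to\phi(f)$ if $\Q$ contains almost optimal measures of finite divergence with respect to $\theta$. The error bound given there depends on the size of that divergence, which is left open.

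For optimal transport the error has since been quantified \cite{EN}. Take two arbitrary marginals on a compact interval, their product as $\theta$, and a Lipschitz payoff. The error is then $O(\gamma^{-1}\log\gamma)$ for the exponential penalty and $O(\gamma^{-(p-1)/p})$ for the $L^p$ penalty. Since the appeal of \cite{EK} is its generality, one would like such a bound for the whole class, at least for smooth and strictly feasible problems.

We show that one more constraint of the same kind rules this out. Besides the laws of $X$ and $Y$, we prescribe the law of a smooth function of $(X,Y)$ which is close or equal to $X+Y$. In financial terms, options trade on two assets and on an index of them. We mostly work modulo one, which removes boundary effects.

\paragraph{Summary of the approach}
Suppose that most of the mass of the three marginals near some point lies on a fine periodic set without solutions of $x+y=z$. A payoff located at that point is then cheap to superhedge: it suffices to buy the three complements. Now shift the index by half a period on a thin neighbourhood of a segment. A coupling can use this segment, so the true price jumps. The penalized price hardly changes, because the cheap hedge fails only on the thin neighbourhood. The period can be chosen last, so the shift can be made small in every $C^k$ norm. Infinitely many such local problems are then combined into one.

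For the exact sum no shift is available, and we use Behrend's construction instead. The gain is then much smaller than the cost of the complements. We offset this cost exactly by a system of auxiliary payoffs.

For the upper bounds we smooth an optimal coupling at all dyadic scales simultaneously. The error in the marginals is written as a sum of second derivatives, each of which can be absorbed at its own scale.

\paragraph{Related literature}
Rates for regularized transport are due to Carlier, Pegon and Tamanini \cite{CPT} for the entropy, and to Eckstein and Nutz \cite{EN} for general divergences and any number of marginals. See also \cite{NP}, and \cite{CGN} for sharp asymptotics. In these works the prescribed marginals belong to distinct coordinates of a product space. Carlier, Malamut and Sylvestre \cite{CMS} obtain the entropic rate $\gamma^{-1}\log\gamma$ for weak transport with moment constraints. Duality under general linear constraints is treated by Zaev \cite{Z}, and \cite{DB} applies the method of \cite{EK} to multi-asset options with finitely many additional constraints. The two-sided density bound that we impose is the analogue of the reducibility condition in \cite{GKZ}. We know of no earlier rate, or obstruction to a rate, when the whole law of an index is prescribed.

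Two tools are borrowed. The first is Behrend's convexity argument \cite{B}, in the form with fractional parts used by Green and Wolf \cite{GW}. It plays the same role as in the lower bounds for removal lemmas \cite{RS,G}. The second is the rounding of an approximate coupling by trimming and refilling, as in \cite{AWR}. Resonance between three oscillating factors is also a known theme in compensated compactness \cite{JMR}.

\paragraph{Contribution}
In all results $\mu_0$ has a density bounded above and below.
\begin{itemize}
\item On the torus, no penalty function and no reference measure fixed in advance guarantees any rate (Theorem \ref{thm:slow}). The payoff and the index are $C^\infty$, and the marginal densities are $C^\infty$ except at one point. The index and the marginals depend on the penalty, the reference measure and the rate.
\item This is as bad as possible (Theorem \ref{thm:rate}). For reference measures that dominate a multiple of Lebesgue measure, convergence always holds. For Lipschitz payoffs, mere continuity of the marginal densities gives the classical rates, whatever the modulus of continuity.
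\item The approximation by networks with compact parameter sets has no rate either, even for the exact sum on the torus (Proposition \ref{prop:width}).
\item For the exact sum and bounded reference densities, $L^p$ penalties have no algebraic rate, on the torus or on a square (Theorem \ref{thm:sum} and Proposition \ref{prop:square}).
\end{itemize}
We do not determine the worst-case rate of the exponential penalty for the exact sum. The classical rates are proved only on the torus.

\paragraph{Structure of the paper}
Section \ref{sec:reg} contains the setting and the results on regularization and approximation. Section \ref{sec:sum} treats the exact sum. The proofs are in Section \ref{sec:proofs}. They use two lemmas on functions with prescribed marginals, which are proved in Appendix \ref{app}.

\section{Regularization and approximation under three marginal constraints}\label{sec:reg}

Let $\T=\R/\Z$ and $\X=\T^2$, with Lebesgue measure $\lambda$, and let $\PP(\X)$ be the set of Borel probability measures on $\X$. Throughout, $u\colon\X\to\R$ is a $C^\infty$ function with $|\partial_xu|,|\partial_yu|\le\frac1{10}$. Define $\pi_j\colon\X\to\T$ by
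\[
\pi_1(x,y)=x,\qquad \pi_2(x,y)=y,\qquad \pi_3(x,y)=-\big(x+y+u(x,y)\big).
\]
The minus sign only makes the notation symmetric. For a signed measure or an integrable function $\nu$ on $\X$ and $j\in\{1,2,3\}$, we write $\nu_j$ for the Lebesgue density of its image under $\pi_j$ and call it the $j$-th \emph{marginal}. For $i\ne j$, the map $(\pi_i,\pi_j)$ is a diffeomorphism of $\T^2$ whose Jacobian has modulus in $[\frac9{10},\frac{11}{10}]$. In particular, $\lambda_j$ is smooth with values in $[\frac{10}{11},\frac{10}9]$.

We call $\mu_0=\rho\lambda\in\PP(\X)$ \emph{nondegenerate} if $1/\Lambda\le\rho\le\Lambda$ for some constant $\Lambda$. Set
\[
\HH=\Big\{\sum_{j=1}^3h_j\circ\pi_j: h_j\in C(\T)\Big\},\qquad
\Q=\big\{\mu\in\PP(\X):\mu_j=\rho_j\text{ for }j=1,2,3\big\}.
\]
If $\T$ is viewed as the unit circle in $\R^2$, then $\HH$ has the form considered in \cite[Section 3.2]{EK}. Since $\X$ is compact, the duality in \cite[Section 2]{EK} gives
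\[
\phi(f):=\inf\Big\{\int h\,d\mu_0:h\in\HH,\ h\ge f\Big\}=\max_{\mu\in\Q}\int f\,d\mu\qquad\text{for all }f\in C(\X).
\]

\subsection{Regularization by penalization}

As in \cite{EK}, a \emph{penalty function} is a differentiable, nondecreasing, convex function $\beta\colon\R\to\R_+$ with $\beta(s)/s\to\infty$ as $s\to\infty$. The standard choices are the exponential penalty $e^{s-1}$ and the $L^p$ penalty $(s^+)^p/p$ with $p>1$. The value $\phi_{\theta,\gamma}(f)$ is defined by \eqref{eq:pen}. It never exceeds $\phi(f)+\beta(0)/\gamma$, so the question is how far it can lie below $\phi(f)$. Our examples on the torus satisfy the following condition.

\begin{description}
\item[Condition (S):] The density of $\mu_0$ satisfies $\frac12\le\rho\le2000$, and $\rho_1,\rho_2,\rho_3$ are $C^\infty$ on $\T\setminus\{0\}$.
\end{description}

\begin{theorem}\label{thm:slow}
There is a payoff $f\in C^\infty(\X)$ with the following property. Let $\beta$ be a penalty function, let $\theta_0\in\PP(\X)$, and let $\alpha(\gamma)\to0$ as $\gamma\to\infty$. Then for all $k\in\N$ and $\varepsilon>0$ there are $u\in C^\infty(\X)$ with $\|u\|_{C^k}\le\varepsilon$ and $\mu_0$ satisfying Condition (S) such that
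\[
\phi(f)-\phi_{\theta,\gamma}(f)\ge\alpha(\gamma)\qquad\text{for all sufficiently large }\gamma,
\]
whenever $\theta\in\PP(\X)$ is bounded by a multiple of $\theta_0+\lambda$.
\end{theorem}

The theorem covers $\theta_0$, $\lambda$, $\mu_0$ and the product of the first two marginals at the same time. Some restriction on $\theta$ is necessary, because taking an optimizer as $\theta$ gives the error $O(1/\gamma)$.

The next result shows that slow convergence cannot be strengthened to non-convergence for the usual reference measures, and that the exceptional point in Condition (S) cannot be removed.

\begin{theorem}\label{thm:rate}
Let $\mu_0$ be nondegenerate, and let $\theta\in\PP(\X)$ satisfy $\theta\ge c\lambda$ for some $c>0$.
\begin{itemize}
\item[(a)] For every $f\in C(\X)$ and $\varepsilon>0$, some $\varepsilon$-optimizer in $\Q$ has a bounded density. For every penalty function, $\phi_{\theta,\gamma}(f)\to\phi(f)$ as $\gamma\to\infty$.
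\item[(b)] Let $f$ be Lipschitz, and suppose that $\rho_1,\rho_2,\rho_3$ are all continuous or all of bounded variation. Then there is $C=C(u,\mu_0,f)$ such that for every $\varepsilon\in(0,1]$ some $\nu\in\Q$ satisfies
\begin{equation}\label{eq:goodnu}
\nu\le\frac C\varepsilon\,\lambda\qquad\text{and}\qquad\int f\,d\nu\ge\phi(f)-C\varepsilon .
\end{equation}
Consequently, $|\phi(f)-\phi_{\theta,\gamma}(f)|$ is $O(\gamma^{-1}\log\gamma)$ for the exponential penalty and $O(\gamma^{-(p-1)/p})$ for the $L^p$ penalty.
\end{itemize}
\end{theorem}

\begin{example}
The rates in (b) are sharp, for the same reason as in classical transport \cite{EN}. Let $u=0$, $\mu_0=\theta=\lambda$ and $f(x,y)=-\dist(x,y)$. The uniform law on the diagonal belongs to $\Q$, so $\phi(f)=0$. Insert the constant $h=-\varepsilon$ in \eqref{eq:pen}. For the $L^p$ penalty, $\varepsilon=\frac12\gamma^{-(p-1)/p}$ gives $\phi_{\theta,\gamma}(f)\le-\varepsilon+\gamma^{p-1}\varepsilon^{p+1}\le-\varepsilon/2$. For the exponential penalty, $\varepsilon=\gamma^{-1}\log\gamma$ gives $\phi_{\theta,\gamma}(f)\le-(\log\gamma-1)/\gamma$.
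\end{example}

\subsection{Approximation by neural networks}

For $m\in\N$, let $\mathfrak N_m\subset C(\T)$ be an equicontinuous family. An example is the set of networks of a given architecture with a continuous activation and a compact parameter set, as in \cite[Proposition 3.7]{EK}. Let $\HH^m$ consist of the functions $a+\sum_jh_j\circ\pi_j$ with $a\in\R$ and $h_j\in\mathfrak N_m$. Define $\phi^m$ and $\phi^m_{\theta,\gamma}$ by replacing $\HH$ with $\HH^m$ in the two infima.

For classical transport with a fixed Lipschitz payoff, the potentials are uniformly Lipschitz. If the families increase and have dense union, the Arzel\`a--Ascoli theorem therefore gives a rate in $m$ that holds for all marginals. This also fails under the third constraint.

\begin{proposition}\label{prop:width}
Let $u=0$, and let $f$ be the payoff constructed for Theorem \ref{thm:slow}. For all equicontinuous families $\mathfrak N_m$ and every sequence $\alpha(m)\to0$, there is $\mu_0$ satisfying Condition (S) such that $\phi^m(f)-\phi(f)\ge\alpha(m)$ for all sufficiently large $m$.
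\end{proposition}

\begin{remark}
If the families increase and their union is dense in $C(\T)$, then $\phi^m_{\theta,\gamma}(f)$ decreases to $\phi_{\theta,\gamma}(f)$ as $m\to\infty$. The errors in Theorems \ref{thm:slow} and \ref{thm:sum} are therefore the limiting errors of the implemented problem for large networks.
\end{remark}

\section{Prescribing the law of the sum}\label{sec:sum}

In Theorem \ref{thm:slow} the index is adapted to the penalty. For the exact sum, one instance defeats all penalties of polynomial growth. These include the $L^2$ penalty used in most experiments of \cite{EK}.

\begin{theorem}\label{thm:sum}
Let $u=0$. There are $f\in C^\infty(\X)$ and $\mu_0$ satisfying Condition (S) with the following property. For every $\theta\in\PP(\X)$ with bounded density and every penalty function of at most polynomial growth, there is $C$ such that
\begin{equation}\label{eq:behrend}
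\phi(f)-\phi_{\theta,\gamma}(f)\ge\exp\big(-C\sqrt{\log\gamma}\,\big)\qquad\text{for all sufficiently large }\gamma .
\end{equation}
\end{theorem}

The right-hand side decays more slowly than every negative power of $\gamma$. The effect does not come from reducing the sum modulo one.

\begin{proposition}\label{prop:square}
Replace $\X$ by $[-\frac12,\frac12]^2$ and $\pi_1,\pi_2,\pi_3$ by the real-valued maps $x$, $y$, $-(x+y)$.
\begin{itemize}
\item[(a)] Theorem \ref{thm:rate}(a) remains true.
\item[(b)] There are a $C^\infty$ payoff $f$ and a nondegenerate $\mu_0$ such that \eqref{eq:behrend} holds for every $\theta$ with bounded density and every penalty function of at most polynomial growth.
\end{itemize}
\end{proposition}

\section{Proofs}\label{sec:proofs}

We start with three elementary facts, which hold on the torus and on the square.

\begin{itemize}
\item[(F1)] If $\nu\in\Q$, $\nu\le K\theta$ and $\beta'(\varepsilon\gamma)\ge K$, then $\phi_{\theta,\gamma}(f)\ge\int f\,d\nu-\varepsilon$.

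Indeed, convexity gives $\beta(\gamma s)/\gamma\ge K(s-\varepsilon)^+$. Hence the objective in \eqref{eq:pen} is at least $\int h\,d\nu+\int(f-h-\varepsilon)^+d\nu$.

\item[(F2)] If $h=\sum_jh_j\circ\pi_j$ with bounded Borel functions $h_j$, and $f-h\le1_V$, then
\[
\phi_{\theta,\gamma}(f)\le\int h\,d\mu_0+\frac{\beta(0)}\gamma+\theta(V)\beta'(\gamma).
\]
To see this, approximate $h_j$ by uniformly bounded continuous functions, almost everywhere for the image of $\mu_0+\theta$ under $\pi_j$. Then use dominated convergence and $\beta(\gamma)\le\beta(0)+\gamma\beta'(\gamma)$.

\item[(F3)] Let $\sigma$ be a finite measure with marginals $\sigma_j$. The \emph{trimmed} measure $\tilde\sigma$, with density $\prod_j\min\{1,\rho_j/\sigma_j\}\circ\pi_j$ with respect to $\sigma$, satisfies $\tilde\sigma_j\le\rho_j$ and
\[
(\sigma-\tilde\sigma)(\X)\le\sum_j\int(\sigma_j-\rho_j)^+dt .
\]
\end{itemize}

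All our examples use the set
\[
A=\big(\tfrac13,\tfrac23\big)+\Z .
\]
It satisfies $A=-A$, and no three of its elements sum to zero.

\subsection{A localization lemma}

For a small $w>0$, put $x_n=w/(4n)$ and $\ell_n=w/(200n^2)$. Let $I^n_1,I^n_2,I^n_3$ be the open arcs of radius $10\ell_n$ centred at $x_n$, $x_n$ and $-2x_n$. For each $j$, the arcs $I^n_j$, $n\ge1$, are disjoint, lie in $(-w,w)$, and accumulate only at $0$. Set $B_n=\bigcap_j\pi_j^{-1}(I^n_j)$.

A \emph{local problem} of index $n$ consists of
\begin{itemize}
\item a continuous function $f^n\colon\X\to[0,1]$ that vanishes outside $B_n$,
\item a measure $\sigma^n$ on $B_n$ with marginals $\sigma^n_j\le400$,
\item Borel functions $h^n_j\colon\T\to[0,1]$ that vanish outside $I^n_j$.
\end{itemize}
We write $h^n=\sum_jh^n_j\circ\pi_j$ and
\[
V_n=\{f^n>h^n\},\qquad d_n=\int f^n\,d\sigma^n-\sum_j\int h^n_j\max\{\sigma^n_j,\lambda_j\}\,dt .
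\]

\begin{lemma}\label{lem:loc}
Let $w$ be smaller than a suitable absolute constant. Suppose that for each $n\ge1$ a local problem with $d_n>0$ is given, and that $f=\sum_nf^n$ is continuous. Then there is $\mu_0$ satisfying Condition (S) such that, for all $n$, $\theta$, $\beta$ and $\gamma$,
\begin{equation}\label{eq:loc}
\phi(f)-\phi_{\theta,\gamma}(f)\ge\frac{d_n}2-\frac{\beta(0)}\gamma-\theta(V_n)\beta'(\gamma).
\end{equation}
\end{lemma}

\begin{proof}
Let $C_0$ be the constant of Lemma \ref{lem:torus}. Fix $w_0\in(0,\frac1{200}]$ with $7C_0w_0\le1$, set $W=(-w_0,w_0)$, and assume $w<w_0/2$.

1) Let $r_1,r_2,r_3\ge0$ have a common integral at most $1$, and suppose that $r_j=\lambda_j$ outside $W$. We claim that they are the marginals of a nonnegative function.

Put $\X'=\{\pi_j\notin W\text{ for all }j\}$. The functions $r_j-(1_{\X'})_j$ are nonnegative, and their common integral is at most $1-\lambda(\X')\le7w_0$. By Lemma \ref{lem:torus} with $W_j=W$, they are the marginals of a function $\omega\ge-1_{\X'}$. Then $1_{\X'}+\omega$ proves the claim.

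2) Let $e^n_j\in C_c^\infty(I^n_j)$ take values in $[0,400]$, and set $e_j=\sum_ne^n_j$. Fix a smooth probability density $b$ supported in $(w_0/2,w_0)$. We claim that
\begin{equation}\label{eq:rho}
\rho_j=\lambda_j+e_j-b\int e_j\,dt,\qquad j=1,2,3,
\end{equation}
are the marginals of a measure $\mu_0$ satisfying Condition (S).

These functions are smooth away from $0$, and $\int e_j\,dt\le800w$. Apply Lemma \ref{lem:torus} with $W_j=\emptyset$ to $\rho_j-\lambda_j$. It gives a function $\omega$ with these marginals and
\[
\Big|\omega-\sum_j\frac{e_j}{\lambda_j}\circ\pi_j\Big|\le Cw
\]
for an absolute constant $C$. If $Cw\le\frac12$, then $\rho=1+\omega$ takes values in $[\frac12,2000]$.

3) Choose $e^n_j$ in step 2 with $\|e^n_j-(\sigma^n_j-\lambda_j)^+\|_1\le d_n/12$, and fix $n$. Let $\sigma'$ be the restriction to $\bigcup_{k\ne n}B_k$ of an optimizer for $\phi(f-f^n)$. Let $\tilde\sigma$ be the trimmed version of $\sigma^n$. By (F3), trimming removes mass at most $d_n/4$.

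The marginals $\sigma'_j$ and $\tilde\sigma_j$ are bounded by $\rho_j$ and live on disjoint subsets of $W$. Step 1, applied to $\rho_j-\sigma'_j-\tilde\sigma_j$, shows that some element of $\Q$ dominates $\sigma'+\tilde\sigma$. Since $f\ge0$,
\begin{equation}\label{eq:lower}
\phi(f)\ge\phi(f-f^n)+\int f^n\,d\sigma^n-\frac{d_n}4 .
\end{equation}

4) If $h\in\HH$ and $h\ge f-f^n$, then $f-(h+h^n)\le1_{V_n}$. Taking the infimum over such $h$ in (F2) yields
\[
\phi_{\theta,\gamma}(f)\le\phi(f-f^n)+\int h^n\,d\mu_0+\frac{\beta(0)}\gamma+\theta(V_n)\beta'(\gamma).
\]
By the choice of $e^n_j$,
\[
\int h^n\,d\mu_0\le\sum_j\int h^n_j\max\{\sigma^n_j,\lambda_j\}\,dt+\frac{d_n}4 .
\]
Together with \eqref{eq:lower}, this gives \eqref{eq:loc}.
\end{proof}

From now on, $w$ is a fixed and sufficiently small absolute constant.

\subsection{Proof of Theorem \ref{thm:slow}}\label{sec:slow}

1) \emph{The payoff.} Near $(x_n,x_n)$ we use the coordinates
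\[
s=\frac{x-x_n}{\ell_n},\qquad t=\frac{y-x_n}{\ell_n},\qquad v=\frac{-\pi_3-2x_n}{\ell_n}=s+t+\frac u{\ell_n}.
\]
They identify each of $I^n_1,I^n_2,I^n_3$ with $(-10,10)$. Fix $F\in C_c^\infty((-3,3)^2)$ with values in $[0,1]$ and $F=1$ on $[-2,2]^2$. Put $f^n=2^{-n}F(s,t)$. Since $\sum_n2^{-n}\ell_n^{-i}<\infty$ for every $i$, the function $f=\sum_nf^n$ is smooth. Write $\delta_n=2^{-n}\ell_n$.

2) \emph{The index.} Choose $\gamma_n\uparrow\infty$ such that $\alpha(\gamma)+\beta(0)/\gamma\le\delta_n$ for all $\gamma\ge\gamma_n$.

The segments $\{t=s+a,\ |s|\le1\}$ with $a\in[0,1]$ are disjoint. Hence one of them, say $\Sigma_n$ with parameter $a_n$, is a null set for $\theta_0+\lambda$. Choose an open set $U_n$ with $\Sigma_n\subset U_n\subset\{|s|,|t|<3\}$ and
\[
n\,(\theta_0+\lambda)(U_n)\,\beta'(\gamma_{n+1})\le\delta_n .
\]
Let $\zeta_n\in C_c^\infty(U_n)$ take values in $[0,1]$ and equal $1$ on $\Sigma_n$. Finally, choose positive integers $N_n$ so large that
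\[
u=\sum_n\frac{\ell_n}{2N_n}\,\zeta_n
\]
converges in $C^\infty(\X)$, has partial derivatives bounded by $\frac1{10}$, and satisfies $\|u\|_{C^k}\le\varepsilon$. On $\{|s|,|t|<3\}$ we have $v=s+t+\zeta_n/(2N_n)$. In particular, $f^n$ vanishes outside $B_n$.

3) \emph{The local problems.} Define subsets of the three arcs by
\[
E_1=\{N_ns\in A\},\qquad E_2=\{N_n(t-a_n)\in A\},\qquad E_3=\{N_n(v-a_n)\in A\},
\]
and set $h^n_j=2^{-n}1_{I^n_j\setminus E_j}$. At a point outside $U_n$ with $f^n>0$ we have $v=s+t$. The three conditions cannot all hold there, so $h^n\ge2^{-n}\ge f^n$. Thus $V_n\subset U_n$.

The open set $\{|s|<1:\dist(N_ns,\frac12+\Z)<\frac1{12}\}$ has measure $\frac13$. Choose a smooth function $\chi_n$ supported in this set, with values in $[0,1]$ and integral $\frac14$. Let $\sigma^n$ be the image of $400\ell_n\chi_n(s)\,ds$ under $s\mapsto(s,s+a_n)\in\Sigma_n$. Its marginals are bounded by $400$. On $\Sigma_n$ one has $N_n(v-a_n)=2N_ns+\frac12$, so $\sigma^n_j$ vanishes outside $E_j$ for all three $j$. Therefore
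\[
d_n\ge100\,\delta_n-3\cdot20\cdot\tfrac{10}9\,\delta_n\ge33\,\delta_n .
\]

4) Let $\mu_0$ be given by Lemma \ref{lem:loc}, and let $\theta\le M(\theta_0+\lambda)$. For $n\ge M$ and $\gamma\in[\gamma_n,\gamma_{n+1}]$, inequality \eqref{eq:loc} gives
\[
\phi(f)-\phi_{\theta,\gamma}(f)\ge16\,\delta_n-\frac{\beta(0)}\gamma-\delta_n\ge\alpha(\gamma).
\]
These intervals cover all sufficiently large $\gamma$. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

Let $\mu\in\Q$ be an optimizer for $\phi(f)$. In this proof, $C$ denotes constants that depend only on $u$ and $\Lambda$.

1) \emph{Rounding.} Let $q\ge0$ be a bounded function and set $e=\sum_j\|q_j-\rho_j\|_1$. We claim that some element of $\Q$ has a density $\hat q$ with
\begin{equation}\label{eq:round}
\hat q\le\|q\|_\infty+C,\qquad\|\hat q-q\|_1\le Ce .
\end{equation}
Trim $q$ to $\tilde q$, so that $\|q-\tilde q\|_1\le e$. The residuals $r_j=\rho_j-\tilde q_j$ lie between $0$ and $\Lambda\lambda_j$, and have a common integral $m\le\min\{1,2e\}$. By Lemma \ref{lem:torus} with $W_j=\emptyset$, they are the marginals of a function $\omega$ with
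\[
-C_0m\le\omega\le3\Lambda+C_0,\qquad\|\omega\|_1\le(3+C_0)m .
\]
The function $\hat q=(\tilde q+\omega+C_0\Lambda m\rho)/(1+C_0\Lambda m)$ is nonnegative, has marginals $\rho_j$, and satisfies \eqref{eq:round}.

2) \emph{Smoothing.} For $P\in\X$, put $a=1+\partial_xu(P)$ and $b=1+\partial_yu(P)$. Let $Z^P=(Z_1,Z_2)$ be a centred Gaussian vector with unit variances and correlation
\[
\frac{1-a^2-b^2}{2ab}\in\big[-\tfrac23,-\tfrac13\big].
\]
With this choice, $Z_1$, $Z_2$ and $aZ_1+bZ_2$ are all standard normal. For $R>0$, let $q^R$ be the density on $\X$ of $P+RZ^P$, where $P$ has law $\mu$. Let $g_R$ be the density on $\T$ of $RZ_1$. We claim that, for $0<R\le1$ and $k=0,1,2$,
\begin{gather}
q^R\le C/R,\qquad|\nabla^kq^R|\le CR^{-k}q^{2R},\label{eq:s1}\\
\|q^R_j-\rho_j*g_R\|_1\le CR,\label{eq:s2}\\
q^R_j\ge1/C,\qquad|(q^R_j)^{(k)}|\le CR^{-k}.\label{eq:s3}
\end{gather}

Given $P$ and $Z_1$, the second coordinate has a density at most $C/R$ on $\T$. Hence $q^R(x,y)\le CR^{-1}(\rho_1*g_R)(x)\le C/R$. The derivative bounds in \eqref{eq:s1} hold for each Gaussian density, uniformly in $P$, and are preserved by periodization and mixing.

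For $j=1,2$ one has $q^R_j=\rho_j*g_R$. For $j=3$, regard $\psi=x+y+u$ as a function on $\R^2$ and compare
\[
\Phi(z)=\Big(z_1,\frac{\psi(P+Rz)-\psi(P)}R\Big)\qquad\text{with}\qquad\Phi_0(z)=(z_1,az_1+bz_2).
\]
Both maps fix $0$ and are bi-Lipschitz diffeomorphisms of $\R^2$, uniformly in $P$ and $R>0$. So the density of $\Phi(Z^P)$ at $\xi$ lies between $C^{-1}e^{-C|\xi|^2}$ and $Ce^{-|\xi|^2/C}$. Since $\rho_3$ is bounded above and below, this gives $1/C\le q^R_3\le C$ for all $R>0$.

Moreover, $|\Phi(z)-\Phi_0(z)|\le CR|z|^2$ and $|D\Phi(z)-D\Phi_0|\le CR|z|$. It follows that $|\Phi^{-1}(\xi)-\Phi_0^{-1}(\xi)|\le CR|\xi|^2$. By the change of variables formula, the densities of $\Phi(Z^P)$ and $\Phi_0(Z^P)$ differ by at most $CR(1+|\xi|^3)e^{-|\xi|^2/C}$. Integration gives \eqref{eq:s2}.

Finally, write $q^R_j$ as an integral in the smooth coordinates $(\pi_i,\pi_j)$ and differentiate under the integral sign. By \eqref{eq:s1}, $|(q^R_j)^{(k)}|\le CR^{-k}q^{2R}_j\le CR^{-k}$. This completes \eqref{eq:s3}.

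3) \emph{Part (a) and the case of bounded variation.} As $R\to0$, we have $q^R\lambda\to\mu$ weakly, and $q^R_j\to\rho_j$ in $L^1$ by \eqref{eq:s2}. Rounding $q^R$ therefore gives $\varepsilon$-optimizers with bounded densities. Since $\beta'(s)\to\infty$, convergence follows from (F1) and $\phi_{\theta,\gamma}(f)\le\phi(f)+\beta(0)/\gamma$.

If the $\rho_j$ have bounded variation, then $\|\rho_j*g_R-\rho_j\|_1=O(R)$. The choice $R=\varepsilon$ gives \eqref{eq:goodnu}.

4) \emph{Correctors.} Fix $j$, $R\in(0,1]$ and $F\in C^2(\T)$ with $|F|\le1$ and $|R^2F''|\le1$. We construct a function $S$ on $\X$ such that, for $k\ne j$ and Lipschitz $f$,
\begin{equation}\label{eq:corr}
|S|\le Cq^{2R},\qquad S_j=R^2F'',\qquad\|S_k\|_1\le CR,\qquad\Big|\int fS\,d\lambda\Big|\le CR\Lip(f).
\end{equation}
Taylor's formula gives $|RF'|\le3$. By \eqref{eq:s1} and \eqref{eq:s3}, the function
\[
\Psi=R^2\,q^R\cdot\frac F{q^R_j}\circ\pi_j
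\]
satisfies $\Psi_j=R^2F$ and $|\nabla^i\Psi|\le CR^{2-i}q^{2R}$ for $i=0,1,2$.

Let $k,l$ be the other two indices. Let $D,D'$ be the smooth vector fields with $D\pi_j=D'\pi_j=1$, $D\pi_k=0$ and $D'\pi_l=0$. Set $S=\dv\big(\dv(\Psi D')\,D\big)$, so that
\[
\int\chi S\,d\lambda=\int(D'D\chi)\,\Psi\,d\lambda\qquad\text{for smooth }\chi .
\]
Testing with functions of $\pi_j$ gives $S_j=R^2F''$, and testing with functions of $\pi_k$ gives $S_k=0$. On functions of $\pi_l$, the operator $D'D$ equals the vector field $[D',D]$. Hence $S_l$ is the marginal of $-\dv(\Psi[D',D])$, which has $L^1$ norm at most $CR$. The first bound in \eqref{eq:corr} follows from the bounds on $\Psi$. The last follows from one integration by parts.

5) \emph{Continuous marginals.} Let $R_*\in(0,\frac12]$, to be fixed below, and set
\[
\delta=\max_j\sup_{R\le R_*}\|\rho_j-\rho_j*g_R\|_\infty .
\]
By continuity, $\delta\to0$ as $R_*\to0$. It suffices to treat $\varepsilon\le R_*$, since otherwise one can take $\nu=\mu_0$. Put $R_i=2^i\varepsilon$ and $t_i=2\cdot3^{-i-1}$ for $i\ge0$, and let $n$ be the largest index with $R_n\le R_*$. Then
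\begin{equation}\label{eq:weights}
\sum_{i\ge0}t_i=1,\qquad\sum_{i\ge0}t_iR_i=2\varepsilon,\qquad\sum_{i=0}^kt_i4^{i-k}\le4t_k,\qquad3^{-n}\le\frac{2\varepsilon}{R_*}.
\end{equation}
We shall correct the marginals of $\bar q=\sum_{i=0}^{n+1}t_iq^{R_i}$.

The kernel $b_R=R^{-2}\int_0^Rs\,g_s\,ds$ has mass $\frac12$. By the heat equation,
\begin{equation}\label{eq:heat}
G*g_R-G=R^2(b_R*G)''\qquad\text{for }G\in C(\T).
\end{equation}
Fix $j$. For $0\le i\le n$, decompose $\rho_j=\sum_{k=i}^n\Delta_{ik}+\rho_j*g_{R_n}$, where $\Delta_{ii}=\rho_j-\rho_j*g_{R_i}$ and, for $k>i$,
\[
\Delta_{ik}=\rho_j*g_{R_{k-1}}-\rho_j*g_{R_k}=g_{R_{k-1}}*\big(\rho_j-\rho_j*g_{\sqrt3R_{k-1}}\big).
\]
The functions $F_{ik}=b_{R_i}*\Delta_{ik}$ are $C^2$ and satisfy $|F_{ik}|\le\delta$ and $|R_k^2F_{ik}''|\le4\delta$. For $k=i$ this follows from \eqref{eq:heat}, and for $k>i$ from $\|g_R''\|_1\le2R^{-2}$. Applying \eqref{eq:heat} to $G=\rho_j$ gives
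\[
\Big\|\rho_j*g_{R_i}-\rho_j-\sum_{k=i}^n4^{i-k}R_k^2F_{ik}''\Big\|_1=R_i^2\,\big\|b_{R_i}*\rho_j*g_{R_n}''\big\|_1\le4^{i-n}.
\]
Multiply by $t_i$ and sum over $i$. With $F^{j,k}=\sum_{i=0}^kt_i4^{i-k}F_{ik}$, we obtain from \eqref{eq:weights}
\begin{equation}\label{eq:decomp}
\Big\|\sum_{i=0}^nt_i(\rho_j*g_{R_i}-\rho_j)-\sum_{k=0}^nR_k^2(F^{j,k})''\Big\|_1\le4t_n ,
\end{equation}
and both $|F^{j,k}|$ and $|R_k^2(F^{j,k})''|$ are at most $16\delta t_k$.

The construction in step 4 is linear in $F$. Apply it to $F^{j,k}$ at scale $R_k$, and let $S$ be the sum of these correctors over $j$ and $k\le n$. Since $t_k=3t_{k+1}$,
\[
|S|\le C\delta\sum_{k=0}^nt_kq^{R_{k+1}}\le C_1\delta\,\bar q ,
\]
where $C_1\ge1$ depends only on $u$ and $\Lambda$. Now fix $R_*$ so that $C_1\delta\le1$, and set $q=\bar q-S$. Then $0\le q\le2\bar q\le C/\varepsilon$. By \eqref{eq:s2}, \eqref{eq:corr} and \eqref{eq:decomp},
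\[
\sum_j\|q_j-\rho_j\|_1\le C\Big(\sum_{k\ge0}t_kR_k+3^{-n}\Big).
\]
Since $|\int fq^R\,d\lambda-\int f\,d\mu|\le CR\Lip(f)$, we also have
\[
\Big|\int fq\,d\lambda-\int f\,d\mu\Big|\le C\Lip(f)\sum_{k\ge0}t_kR_k+3^{-n}\|f\|_\infty .
\]
Both right-hand sides are $O(\varepsilon)$ by \eqref{eq:weights}. Rounding $q$ proves \eqref{eq:goodnu}.

6) \emph{The rates.} The measure in \eqref{eq:goodnu} satisfies $\nu\le K\theta$ with $K=O(1/\varepsilon)$. By (F1), $\phi(f)-\phi_{\theta,\gamma}(f)\le O(\varepsilon)+\varepsilon'$ whenever $\beta'(\varepsilon'\gamma)\ge K$. For the $L^p$ penalty, take $\varepsilon=\gamma^{-(p-1)/p}$ and $\varepsilon'=K^{1/(p-1)}/\gamma$. For the exponential penalty, take $\varepsilon=1/\gamma$ and $\varepsilon'=(1+\log K)/\gamma$. \qed

\subsection{Proof of Proposition \ref{prop:width}}

We use the notation of Section \ref{sec:slow}, now with $u=0$ and $a_n=0$. Choose integers $m_n\uparrow\infty$ with $\alpha(m)\le\delta_n$ for $m\ge m_n$. Choose $N_n$ so large that all functions in $\bigcup_{m\le m_{n+1}}\mathfrak N_m$ vary by at most $\delta_n$ over distances at most $1/N_n$. Define $E_j$, $h^n$ and $\sigma^n$ as in step 3 there. Now $f^n\le h^n$ everywhere.

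Let $e^n_1=\sigma^n_1$ and $e^n_2=\sigma^n_2$, and let $e^n_3$ be the translate of $\sigma^n_3$ by $1/(2N_n)$ in the coordinate $v$. Each $e^n_j$ is smooth and vanishes outside $E_j$. Let $\mu_0$ be the measure with marginals \eqref{eq:rho} given by step 2 of the proof of Lemma \ref{lem:loc}. Then
\[
\phi(f)\le\phi(f-f^n)+\int h^n\,d\mu_0\le\phi(f-f^n)+60\,\delta_n .
\]

Fix $n$. Set $\bar\rho_j=\rho_j-e^n_j+\sigma^n_j$, and define $\sigma'$ as in step 3 of the proof of Lemma \ref{lem:loc}. By step 1 of that proof, some probability measure $\bar\mu$ with marginals $\bar\rho_j$ dominates $\sigma'+\sigma^n$. Hence $\int f\,d\bar\mu\ge\phi(f-f^n)+100\,\delta_n$.

Let $m_n\le m\le m_{n+1}$, and let $h\in\HH^m$ satisfy $h\ge f$. The marginals of $\bar\mu$ and $\mu_0$ differ only by moving mass at most $1$ over a distance at most $1/N_n$. Therefore
\[
\int h\,d\mu_0\ge\int h\,d\bar\mu-\delta_n\ge\phi(f-f^n)+99\,\delta_n\ge\phi(f)+\alpha(m).
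\]
Taking the infimum over $h$ proves the claim. \qed

\subsection{Proof of Theorem \ref{thm:sum}}\label{sec:beh}

We construct a local problem for each $n\ge1$. Put $N=3^n$, $\eta=1/(2nN^2)$ and $\varrho=\ell_n/(60n)$. On $B_n$ we use the coordinates $z_j=(\pi_j-\pi_j(x_n,x_n))/\varrho$. They range over $(-600n,600n)$ and satisfy $z_1+z_2+z_3=0$.

1) \emph{Blocks and profiles.} A \emph{profile} is a pair $(\chi,g)$ of functions with values in $[0,1]$, where $\chi\in C_c^\infty((-4,4))$ and $g$ is Borel. A \emph{block} has a centre $o\in(8\Z)^3$ with $o_1+o_2+o_3=0$, and local coordinates $y_j=z_j-o_j$. Its three \emph{windows} are the sets $\{|y_j|<4\}\subset I^n_j$, and each carries a profile $(\chi_j,g_j)$.

Below, two windows in the same coordinate will be disjoint or equal, equal windows will carry the same profile, and different blocks will differ in at least one window. We can therefore define
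\[
f^n=2^{-n}\sum_{\text{blocks}}\ \prod_{j=1}^3\chi_j(y_j),\qquad h^n_j=2^{-n}\chi_j(y_j)g_j(y_j)\quad\text{on each window},
\]
with $h^n_j=0$ elsewhere. The summands of $f^n$ have disjoint supports. Within a block,
\begin{equation}\label{eq:block}
h^n\ge f^n\sum_jg_j(y_j).
\end{equation}

Fix $\chi\in C_c^\infty((-4,4))$ with values in $[0,1]$ and $\chi=1$ on $[-3,3]$. The \emph{pure profile of frequency} $\kappa$ consists of $\chi$ and the function $t\mapsto1_{\{\kappa t\notin A\}}$.

2) \emph{The root block.} Let
\[
E=\{t\in(0,1):N^it\in A\text{ for }i=0,\dots,n\}.
\]
Up to a null set, $E$ consists of the numbers whose first $n+1$ digits in base $N$ lie in $\{N/3,\dots,2N/3-1\}$. Its measure is therefore $3^{-n-1}$. For $t\in E$, put
\[
\xi_i(t)=N^it-\lfloor N^it\rfloor-\tfrac12\in\big(-\tfrac16,\tfrac16\big),\qquad\Xi(t)=\frac1n\sum_{i=1}^n\xi_i(t)^2 .
\]
Fix $\chi_0\in C_c^\infty((0,1))$ with values in $[0,1]$ and $\chi_0=1$ on $[\frac13,\frac23]$. The root has centre $0$ and cutoffs $\chi_1(t)=\chi_2(t)=\chi_3(-2t)=\chi_0(t)$. Its functions $g_j$ are given by
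\[
g_1(t)=g_2(t)=\Xi(t),\qquad g_3(-2t)=1-\eta-2\,\Xi(t)\qquad\text{for }t\in E,
\]
and equal $1$ at all other arguments.

Suppose that $\sum_jg_j(y_j)<1$. Then $y_1$, $y_2$ and $t=(y_1+y_2)/2$ all lie in $E$. The number $\xi_i(y_1)+\xi_i(y_2)-2\xi_i(t)$ is an integer of modulus less than $\frac23$, so it vanishes. By the parallelogram identity,
\[
\sum_jg_j(y_j)=1-\eta+\frac1{2n}\sum_{i=1}^n\big(\xi_i(y_1)-\xi_i(y_2)\big)^2 .
\]
It follows that $|\xi_i(y_1)-\xi_i(y_2)|<1/N$ for $i=1,\dots,n$. Given $y_1$, this leaves at most three values for each of $n$ digits of $y_2$. By \eqref{eq:block}, the part of $V_n$ in the root has Lebesgue measure at most $(3/N)^n=3^{n-n^2}$.

3) \emph{The other blocks.} For $i=0,\dots,n$, put $\kappa_{1i}=\kappa_{2i}=N^i$ and $\kappa_{3i}=N^i/2$. The root profiles satisfy
\begin{equation}\label{eq:dom}
g_j(t)=1\qquad\text{whenever }\kappa_{ji}t\notin A\text{ for some }i .
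\end{equation}
For each pair $(j,i)$ we add a \emph{child}. It shares the $j$-th window of the root and has two new windows with the pure profile of frequency $\kappa_{ji}$. For each new window of a child we add a \emph{grandchild}. It shares that window and has two new windows with the same pure profile. In total there are $9n+10$ blocks.

The blocks are placed one after another. A new centre is obtained from that of its parent by keeping the shared coordinate and adding $8k$ and $-8k$ to the other two. At most $18n+18$ integers $k$ make a new window coincide with an earlier one, so some $k\in\{1,\dots,37n\}$ works. All centres then satisfy $|o_j|\le592n$, and all windows lie in the arcs $I^n_j$.

In a child or grandchild of frequency $\kappa$, one of the numbers $\kappa y_1,\kappa y_2,\kappa y_3$ lies outside $A$. By \eqref{eq:dom} and the definition of pure profiles, $\sum_jg_j(y_j)\ge1$. Hence $V_n$ lies in the root, and
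\begin{equation}\label{eq:vol}
\lambda(V_n)\le3^{n-n^2}.
\end{equation}

4) \emph{The measure.} Almost every $t\notin A$ has the form $t=k+\tau$ with $k\in\Z$ and $|\tau|<\frac13$. Set
\[
T'(t)=-\Big\lfloor\frac k2\Big\rfloor-\frac12-\frac\tau2,\qquad T''(t)=-\Big\lceil\frac k2\Big\rceil+\frac12-\frac\tau2 .
\]
Both numbers lie in $A$, both are within $\frac12$ of $-t/2$, and $t+T'(t)+T''(t)=0$. Each of the two maps has slope $-\frac12$ and is at most two-to-one. It therefore sends Lebesgue measure to a measure with density at most $4$.

Consider a child or grandchild of frequency $\kappa$, an index $j$, and a Borel set $J\subset\{|t|<4:\kappa t\notin A\}$. The \emph{$j$-th arm over $J$} is the image of $\varrho1_J(t)\,dt$ under the map that sets $y_j=t$ and sets the other two coordinates to $T'(\kappa t)/\kappa$ and $T''(\kappa t)/\kappa$. Its $j$-th marginal is the indicator of $\{y_j\in J\}$, and its other marginals are at most $4$. Let $\sigma^n$ be the sum of the following measures:
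\begin{itemize}
\item for the child $(j,i)$, the $j$-th arm over the set of $t\in(-4,4)$ for which $i$ is the least index with $\kappa_{ji}t\notin A$;
\item for each grandchild, all three arms over $\{|t|<4:\kappa t\notin A\}$;
\item for the root, the image of $2\varrho1_E(t)\,dt$ under $t\mapsto(t,t,-2t)$.
\end{itemize}

Almost everywhere on each of these arms, $g_j(y_j)=1$. The other two profiles are pure, and their functions $g$ vanish there. Their arguments lie in $[-3,3]$ because $\kappa\ge\frac12$. Hence $f^n=2^{-n}\chi_j(y_j)=h^n$ on the arms. On the root part of $\sigma^n$ we have $f^n-h^n=2^{-n}\eta$.

The marginals of $\sigma^n$ are at most $2$ on the windows of the root. They are at most $4+9=13$ on the new windows of children, and at most $9$ on the remaining windows. Furthermore,
\begin{equation}\label{eq:cover}
\sigma^n_j\ge1\quad\text{a.e.\ on }\{\chi_j\ne0\}\text{ in root windows, and on }\{g_j\ne0\}\text{ in all other windows.}
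\end{equation}
For the root windows, this holds because the root part and the arms of the children cover all arguments with $\chi_j\ne0$. Every other window belongs to a grandchild. Since $\lambda_j=1$, it follows that
\[
d_n=\int(f^n-h^n)\,d\sigma^n=2\varrho\,3^{-n-1}\,2^{-n}\eta\ge e^{-C_2n}
\]
for an absolute constant $C_2$.

5) \emph{Conclusion.} We have $\|f^n\|_{C^k}\le C_k2^{-n}n^{3k}$, so $f=\sum_nf^n$ is smooth. Let $\mu_0$ be given by Lemma \ref{lem:loc}. If $\theta\le M\lambda$, then \eqref{eq:loc} and \eqref{eq:vol} give, for all $n$,
\begin{equation}\label{eq:final}
\phi(f)-\phi_{\theta,\gamma}(f)\ge\tfrac12e^{-C_2n}-\frac{\beta(0)}\gamma-M3^{n-n^2}\beta'(\gamma).
\end{equation}
If $\beta$ grows at most polynomially, so does $\beta'(\gamma)\le\beta(\gamma+1)$. Choose $n=\lceil C_3\sqrt{\log\gamma}\,\rceil$ with a large constant $C_3$. The last two terms in \eqref{eq:final} are then $O(1/\gamma)$, and \eqref{eq:behrend} follows. \qed

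\subsection{Proof of Proposition \ref{prop:square}}

On the square, $\lambda_1=\lambda_2=1$ and $\lambda_3(t)=1-|t|$. Let $k=2\cdot1_{[-1/4,1/4]}$.

(a) Let $P$ be distributed according to an optimizer, and let $U$ be independent and uniform on $\X$. The density $q$ of $(1-R)P+RU$ is bounded. As $R\to0$, we have $q_j\to\rho_j$ in $L^1$ and $\int fq\,d\lambda\to\phi(f)$.

Trim $q$ to $\tilde q$. The residuals $r_j=\rho_j-\tilde q_j$ lie between $0$ and $\Lambda\lambda_j$, and their common integral $m$ tends to $0$. Hence also $\int r_3/\lambda_3\,dt\to0$. The function
\[
\tau=r_1(x)k(y)+k(x)r_2(y)+\frac{r_3}{\lambda_3}\circ\pi_3
\]
takes values in $[0,5\Lambda]$ and has integral $3m$. The marginals of $\tilde q+\tau-\rho$ are bounded by $4m+\int r_3/\lambda_3\,dt$, and the third vanishes outside $[-\frac34,\frac34]$. By Lemma \ref{lem:square}, they are the marginals of a function $\omega$ with $\delta:=\|\omega\|_\infty\to0$. Then
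\[
\frac{\tilde q+\tau-\omega+\Lambda\delta\rho}{1+\Lambda\delta}
\]
is the bounded density of an element of $\Q$, and its $L^1$ distance from $q$ tends to $0$. We conclude with (F1), as on the torus.

(b) The objects $f^n$, $\sigma^n$ and $h^n_j$ of Section \ref{sec:beh} live near the origin, so they can be used on the square. Let $\hat h^n$ be defined like $h^n$, but with $\eta$ replaced by $0$. Set $\hat h=\sum_n\hat h^n$, $\sigma=\sum_n\sigma^n$ and $O=\{\hat h=0\}$. Steps 2--4 there show that $0\le f\le\hat h$ everywhere and that $f=\hat h$ holds $\sigma$-almost everywhere. Also, $\sigma(\X)\le26w$.

Let $\tau=\sum_j(\sigma_j/\lambda_j)\circ\pi_j$. This function is bounded and nonnegative, and by \eqref{eq:cover} it is at least $1$ almost everywhere outside $O$. The marginals of $\tau\lambda-\sigma$ are bounded by $3\sigma(\X)$, and the third vanishes outside $[-\frac34,\frac34]$. Since $w$ is small, Lemma \ref{lem:square} gives a function $\omega$ with these marginals and $|\omega|\le\frac12$.

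The measures $(1_O+\tau-\omega)\lambda$ and $1_O\lambda+\sigma$ have the same marginals, and their total mass is at most $2$. Normalize them to probability measures $\mu_0$ and $\mu$. Then $\mu_0$ is nondegenerate and $\mu\in\Q$.

The hedge $h=\hat h-\hat h^n+h^n$ satisfies $f-h\le1_{V_n}$ and $\int(f-h)\,d\mu\ge\frac12e^{-C_2n}$. Since $\int h\,d\mu=\int h\,d\mu_0$, fact (F2) gives \eqref{eq:final}, and hence \eqref{eq:behrend}. \qed

\appendix
\section{Functions with prescribed marginals}\label{app}

The first lemma is in the setting of Section \ref{sec:reg}. Let $W_1,W_2,W_3\subset\T$ be Borel sets of measure at most $\frac1{100}$, and put
\[
\X'=\{\pi_j\notin W_j\text{ for all }j\},\qquad\X^j=\{\pi_i\notin W_i\text{ for }i\ne j\},\qquad\lambda'_j=(1_{\X^j})_j .
\]
For a triple $r=(r_1,r_2,r_3)$ in $L^1(\T)$, write $\|r\|=\max_j\|r_j\|_1$ and
\[
Lr=\sum_j1_{\X^j}\cdot\frac{r_j}{\lambda'_j}\circ\pi_j .
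\]

\begin{lemma}\label{lem:torus}
There is an absolute constant $C_0$ with the following property. If $r_1,r_2,r_3$ have the same integral, then they are the marginals of a function $\omega$ with $|\omega-Lr|\le C_0\|r\|\,1_{\X'}$.
\end{lemma}

\begin{proof}
Let $i\ne j$. Under $\lambda$, the conditional density of $\pi_i$ given $\pi_j=t$ takes values in $[\frac9{11},\frac{11}9]$. Hence $\X^j$ has conditional probability at least $\frac{39}{40}$. In particular, $\lambda'_j\ge\frac12$, and similarly $\lambda(\X')\ge\frac12$.

Let $k_{ij}(\cdot,t)$ be the conditional density of $\pi_i$ given both $\pi_j=t$ and $\X^j$. It is bounded by $2$, vanishes on $W_i$, and satisfies
\[
\|k_{ij}(\cdot,t)-1\|_1\le\tfrac29+\tfrac1{20}\le\tfrac13 .
\]
For a triple $s$, the marginals of $Ls$ are $s+Ks$, where
\[
(Ks)_i=\sum_{j\ne i}\int k_{ij}(\cdot,t)s_j(t)\,dt .
\]
The function $(Ks)_i$ is bounded by $4\|s\|$ and vanishes on $W_i$. The operator $K$ preserves the space of triples with zero integrals and has norm at most $\frac23$ on it.

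Let $m$ be the common integral of the $r_j$. Set $\omega^0=m1_{\X'}/\lambda(\X')$, and let $r^0$ be its triple of marginals. The triple $s=(\mathrm{Id}+K)^{-1}(r-r^0)$ satisfies $\|s\|\le6\|r\|$. The function $\omega=\omega^0+Ls$ has marginals $r$, and
\[
\omega-Lr=\omega^0-L(r^0+Ks).
\]
The $j$-th component of $r^0+Ks$ vanishes on $W_j$ and is bounded by an absolute multiple of $\|r\|$. So the right-hand side vanishes outside $\X'$ and obeys the required bound.
\end{proof}

The second lemma is in the setting of Proposition \ref{prop:square}.

\begin{lemma}\label{lem:square}
Let $\nu$ be a finite signed measure on $\X=[-\frac12,\frac12]^2$ with $|\nu_j|\le\delta$ for all $j$ and $\nu_3=0$ outside $[-\frac34,\frac34]$. Then some function $\omega$ with $|\omega|\le C\delta$ has the same marginals as $\nu$, where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
With $k=2\cdot1_{[-1/4,1/4]}$, set
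\[
\omega^1=\nu_1(x)k(y)+k(x)\nu_2(y)-\nu(\X)k(x)k(y).
\]
The first two marginals of $\nu-\omega^1\lambda$ vanish. Hence its image under $x+y$ has a density $c$ with $\int c\,dt=\int t\,c\,dt=0$. This density is bounded by $C\delta$ and vanishes outside $[-\frac34,\frac34]$. The function $G(t)=\int(t-s)^+c(s)\,ds$ therefore also vanishes outside this interval, and $G''=c$.

Fix $\zeta\in C_c^\infty((-\frac14,\frac14))$ with integral $2$, and set
\[
\omega^2=\partial_x\partial_y\big[G(x+y)\zeta(x-y)\big]=c(x+y)\zeta(x-y)-G(x+y)\zeta''(x-y).
\]
The bracket has compact support in the open square, so the first two marginals of $\omega^2$ vanish. Its image under $x+y$ has density $c$. Thus $\omega=\omega^1+\omega^2$ has the required properties.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AWR} J.~Altschuler, J.~Weed, and P.~Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. In \emph{Advances in Neural Information Processing Systems 30}, 2017.

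\bibitem{B} F.~A. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Natl. Acad. Sci. USA}, 32:331--332, 1946.

\bibitem{CGN} C.~Cardoso-Perell\'o, A.~Gonz\'alez-Sanz, and M.~Nutz. Sharp asymptotics for regularized optimal transport. arXiv:2607.18191, 2026.

\bibitem{CMS} G.~Carlier, H.~Malamut, and M.~Sylvestre. Weak optimal transport with moment constraints: constraint qualification, dual attainment and entropic regularization. arXiv:2511.16211, 2025.

\bibitem{CPT} G.~Carlier, P.~Pegon, and L.~Tamanini. Convergence rate of general entropic optimal transport costs. \emph{Calc. Var. Partial Differential Equations}, 62, 2023.

\bibitem{DB} L.~De Gennaro Aquino and C.~Bernard. Bounds on multi-asset derivatives via neural networks. arXiv:1911.05523, 2019.

\bibitem{EK} S.~Eckstein and M.~Kupper. Computation of optimal transport and related hedging problems via penalization and neural networks. \emph{Appl. Math. Optim.}, 83:639--667, 2021. arXiv:1802.08539.

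\bibitem{EN} S.~Eckstein and M.~Nutz. Convergence rates for regularized optimal transport via quantization. \emph{Math. Oper. Res.}, 49, 2024. arXiv:2208.14391.

\bibitem{GKZ} N.~A. Gladkov, A.~V. Kolesnikov, and A.~P. Zimin. The multistochastic Monge--Kantorovich problem. arXiv:2008.07926, 2020.

\bibitem{G} B.~Green. A Szemer\'edi-type regularity lemma in abelian groups, with applications. \emph{Geom. Funct. Anal.}, 15:340--376, 2005.

\bibitem{GW} B.~Green and J.~Wolf. A note on Elkin's improvement of Behrend's construction. In \emph{Additive Number Theory}, pages 141--144. Springer, 2010.

\bibitem{JMR} J.-L. Joly, G.~M\'etivier, and J.~Rauch. Trilinear compensated compactness and nonlinear geometric optics. \emph{Ann. of Math.}, 142:121--169, 1995.

\bibitem{NP} L.~Nenna and P.~Pegon. Convergence rate of entropy-regularized multi-marginal optimal transport costs. arXiv:2307.03023, 2023.

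\bibitem{RS} I.~Z. Ruzsa and E.~Szemer\'edi. Triple systems with no six points carrying three triangles. In \emph{Combinatorics (Keszthely, 1976)}, Vol.~II, pages 939--945. North-Holland, 1978.

\bibitem{Z} D.~A. Zaev. On the Monge--Kantorovich problem with additional linear constraints. \emph{Math. Notes}, 98:725--741, 2015.

\end{thebibliography}

\end{document}
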